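# Analytic Error-Driven Learning Rules in Tanh Networks Either Cycle or Are Locally Preconditioned Stochastic Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Several learning rules of the form

$$w_{t+1}=w_t-\epsilon_t H(z_t,w_t)$$

were designed without a cost function and later recognized as stochastic gradient algorithms. We prove a converse. Take a fully connected tanh network of any depth, with one linear output, at least three inputs, and at least three units in its first hidden layer. Let $H$ be real-analytic, vanish on correctly predicted examples, and have an exponentially stable exact fit on at least one training set. Then either the averaged dynamics has a periodic orbit on some finite training set, or, near almost every $w$,

$$H(z,w)=G(w)\nabla_wJ(z,w)$$

for a loss $J$ and an invertible matrix $G$ that does not depend on the data. This identity is exact, whatever the size of the error.

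If all nondegenerate exact fits are stable, the alternative is sharper. Either the identity holds with $G+G^T$ positive semidefinite, or some training set has an attracting periodic orbit. Started near that orbit with small Robbins–Monro gains, the stochastic algorithm oscillates forever with probability close to 1. Smooth per-example gradient clipping falls in the second case.

## Résumé

On considère un réseau tanh complètement connecté, à une sortie linéaire, ayant au moins trois entrées et trois unités dans sa première couche cachée. Soit une règle d'apprentissage analytique, nulle sur les exemples correctement prédits, et possédant au moins un ajustement exact exponentiellement stable. Ou bien sa dynamique moyenne a une orbite périodique sur un ensemble fini d'exemples, ou bien la règle est, près de presque tout point, le produit du gradient d'une perte par une matrice indépendante des données.

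**Keywords:** Learning rule, Loss function, Stochastic gradient, Limit cycle

**Topic:** Theory

## 1 Introduction

The theory of stochastic gradient descent applies to all distributions of examples at once, because each distribution supplies a cost that decreases on average. Bottou (1991) formulates convergence theorems on this basis. He also finds loss functions behind the Perceptron, K-Means and a rescaled LVQ2, although such rules are usually stated without one. This suggests a converse question: *must a rule that behaves well on every training set be a stochastic gradient algorithm?*

For a single training set, there is an answer that costs nothing. Away from its equilibria, a flow with a strict Lyapunov function is a gradient flow for some metric (McLachlan, Quispel and Robidoux, 1999; Bárta, Chill and Fašangová, 2012). Shoji, Suzuki and Kozachkov (2024) apply this to learning. Their metric is built from the flow, so it changes with the data, and their cost need not be the average of a loss. The update made on one example is left unrestricted.

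We show that, for analytic error-driven rules in tanh networks, the absence of cycles on all training sets determines the form of that update. Locally, one matrix and one loss serve for all data. We assume no cost function, and we allow any analytic dependence on the error.

The closest earlier result known to us concerns linear adaptive filters. Sethares (1992) showed that a large class of nonlinearities applied to the data cause local instability for some inputs, while a nonlinearity applied to the error only changes the cost. Our Lemma 5 is a first-order statement in that spirit. First-order information cannot settle the question, however. Smooth gradient clipping has the same linearization as back-propagation at every exact fit, and we prove that it cycles. Song, Steinke, Thakkar and Thakurta (2021) showed that clipping preserves a cost for convex generalized linear models, and observed that it can destroy this structure elsewhere.

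The idea of deriving an integrating factor from the impossibility of certain paths comes from thermodynamics (Carathéodory, 1909) and consumer theory (Hurwicz and Richter, 1979). Here the paths must be actual orbits of the algorithm. We obtain them from training sets whose exact fits form small circles.

Section 2 gives the framework and three geometric facts about networks. Section 3 gives examples. Section 4 states and proves two theorems.

## 2 Learning Rules

### 2.1 Framework

Let $f(x,w)$ be the output of a network with input $x\in\mathbb R^m$ and weights $w\in\mathbb R^n$. The network has one or more fully connected layers of tanh units, followed by one linear unit. Every unit has a bias. The first hidden layer has $\nu$ units. **We assume $m\ge3$ and $\nu\ge3$.** Write $A(x,w)=\nabla_wf(x,w)$.

An example is a pair $z=(x,y)\in\mathbb R^m\times\mathbb R$. It is *fitted* by $w$ if $f(x,w)=y$. A *training set* is a finite list of examples $z_i$ with frequencies $q_i>0$. The algorithm draws independent examples with these frequencies and computes

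$$w_{t+1}=w_t-\epsilon_tH(z_t,w_t).\tag{1}$$

Its averaged dynamics is

$$\dot w=-F(w),\qquad F=\sum_iq_iH(z_i,\cdot).\tag{2}$$

We call such a field $F$ a *mixture*. Normalizing the $q_i$ only rescales time, so mixtures form a convex cone. A *cycle* is a nonconstant periodic orbit of (2). It is *attracting* if it is asymptotically stable as a set.

We make three assumptions on the rule.

*i)* $H$ is real-analytic in $(x,y,w)$.

*ii)* $H(z,w)=0$ whenever $w$ fits $z$.

*iii)* For at least one training set, there is a $w$ that fits every example and at which all eigenvalues of $DF$ have positive real part.

By *i)* and *ii)*, $H=(f-y)\widetilde K(z,w)$ with $\widetilde K$ analytic. Set $K(x,w)=\widetilde K(x,f(x,w),w)$. For inputs $x_1,\dots,x_j$, define

$$M_{il}=A(x_i,w)\cdot K(x_l,w),\qquad D_j(w;x_1,\dots,x_j)=\det M.$$

At an exact fit, $DF=\sum q_iK(x_i)A(x_i)^T$. Its nonzero eigenvalues are those of $M\operatorname{diag}(q)$. Their $j$-th elementary symmetric function is a positive combination of values of $D_j$, and under *iii)* it is positive for $1\le j\le n$. Hence no $D_j$ with $j\le n$ vanishes identically, and the set of *regular weights*

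$$W=\{w:\ D_j(w;\cdot)\not\equiv0\text{ for }j=1,\dots,n\}$$

is open and of full measure. At a regular $w$, both $A(\cdot,w)$ and $K(\cdot,w)$ span $\mathbb R^n$.

The rule is called *stable* if all eigenvalues of $M\operatorname{diag}(q)$ have positive real part, for all $w$, all $q>0$, and all inputs with linearly independent gradients $A(x_i,w)$. This says that the linearized errors decay near every nondegenerate exact fit. Back-propagation is stable. For a stable rule, $D_j>0$ on inputs with independent gradients. Lemma 1 below then shows that *iii)* holds.

*Generic* will mean outside the zero set of a nonzero analytic function. We often use the fact that an analytic family of vectors which spans $\mathbb R^n$ does so over every open set.

### 2.2 Gradient rules

We say that $H$ is a *gradient rule* on an open set $\Omega$ of weights if

$$H(z,w)=G(w)\nabla_wJ(z,w)\quad\text{for all }z\text{ and all }w\in\Omega,\tag{3}$$

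where $J$ and $G$ are analytic and $G$ is invertible. Then $F=G\nabla C$, where $C=\sum q_iJ(z_i,\cdot)$ is the usual cost.

Suppose that $G+G^T\succeq0$. Then $\dot C=-\nabla C\cdot G\nabla C\le0$ along (2), and $\Omega$ contains no attracting cycle. Indeed, $C$ would be constant on such a cycle and no smaller nearby, so $\nabla C$ and $F$ would vanish on it. If $G+G^T\succ0$, then $\Omega$ contains no cycle at all. In particular, the absence of cycles cannot force $G$ to be symmetric.

Differentiating (3) at a fitted example gives $KA^T=G\nabla^2J$. So $G^{-1}KA^T$ is symmetric, which means that

$$K(x,w)=c(x,w)\,G(w)A(x,w)\tag{4}$$

for a scalar $c$. This first-order condition is much weaker than (3).

### 2.3 Geometry of the network

Write $\partial_l$ for the derivative with respect to the $l$-th input coordinate.

**Lemma 1** *For generic $w$, the vectors $A(x,w)$ span $\mathbb R^n$. This holds for any number of inputs. Whenever they span, $A,\partial_1A,\dots,\partial_mA$ are independent at generic $x$.*

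*Proof.* Fefferman (1994) gives an open dense set of weights with the following property: two networks in this set that compute the same function differ only by permutations and sign changes of hidden units. (See also Vlačić and Bölcskei, 2019, Section I. The tanh on their output unit is injective and plays no role.) If the maximal dimension of the span were less than $n$, the constant rank theorem would give a curve in this set along which the function is unchanged. This is impossible.

The components of $A$ include the constant $1$, from the output bias. They also include a function $g\not\equiv0$, from the bias of the first hidden unit, and the products of $g$ with all the coordinates of $x$. This gives the last assertion wherever $g\ne0$. ∎

Fix $w$. We call $n-2$ inputs $x_1,\dots,x_{n-2}$ *pins* if their gradients are independent. Give them the labels $f(x_i,w)$. The nearby weights that fit them form a surface $S$, whose tangent plane at $w$ we denote by $\Pi$. For any input $x$, let

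$$a(x)=A(x,w)|_\Pi\in\Pi^*.$$

A *regular zero* of $a$ is a zero at which $Da$ is onto. A *cap* consists of $w$, pins, and a regular zero $x_*$ of $a$ such that the Hessian $Q$ of $f(x_*,\cdot)|_S$ at $w$ is definite. The nearby level sets of $f(x_*,\cdot)$ in $S$ are then small circles.

**Lemma 2** *Caps exist. Every small perturbation of the weights and pins of a cap again belongs to a cap.*

*Proof.* Write $x=(x',t)$, where $t$ is the last coordinate. Write $w=(\theta,v)$, where $v\in\mathbb R^\nu$ holds the weights leaving that coordinate. Then

$$f=\Psi(Ux'+b+tv),$$

where $\Psi$ maps the first-layer pre-activations to the output.

Take $v=0$, and take $\theta$ generic with positive entries. Since tanh is increasing and has negative second derivative on $(0,\infty)$, we have $\nabla\Psi(b)\neq0$ and $\nabla^2\Psi(b)\prec0$.

Put $\varphi(x')=\nabla\Psi(Ux'+b)$. Apply Lemma 1 to the network with input $x'$ and weights $\theta$. It shows that $\varphi$, the gradient with respect to $b$, spans $\mathbb R^\nu$. Moreover, $\partial_l\varphi(0)$ is $\nabla^2\Psi(b)$ times the $l$-th column of $U$. For generic $U$, the vectors $\varphi(0),\partial_1\varphi(0),\partial_2\varphi(0)$ are therefore independent. Complete them to a basis with vectors $\varphi(x'_j)$, $1\le j\le\nu-3$.

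Choose the following pins:

- $n-\nu$ inputs with $t=0$ and independent gradients, which exist by Lemma 1;
- the input $(0,1)$;
- the inputs $(x'_j,1)$.

The first group fixes $\theta$ on $S$. Thus $\Pi$ consists of the vectors $v$ orthogonal to $\varphi(0)$ and to the $\varphi(x'_j)$, and $a(x)=t\varphi(x')|_\Pi$. By the choice of basis, $x_*=(0,-1)$ is a regular zero of $a$. On $S$ we have $\Psi(b+v)=\Psi(b)$, and hence

$$f(x_*,\cdot)=\Psi(b-v)=\Psi(b)+v^T\nabla^2\Psi(b)\,v+O(|v|^4).$$

So $Q$ is definite. The second assertion follows from the implicit function theorem and the continuity of $Q$. ∎

The next lemma is needed only for the sign of $G$. The second half of its proof is an analytic version of a classical fact about general hyperplane sections (Harris, 1992).

**Lemma 3** *For generic $w$, the normals of hyperplanes spanned by $n-1$ gradients $A(x_i,w)$ are dense in $\mathbb R^n$.*

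*Proof.* We first show that $v\cdot A(\cdot,w)$ takes both signs for generic $v$.

Let $u_i$ be the input weights of first-layer unit $i$. Let $\Phi$ map the first-layer activations to the output. For generic $w$, no other $u_i$ is parallel to $u_1$. Also, the derivative $\Phi_1$ of $\Phi$ in its first argument is nonzero at all points $(0,\pm1,\dots,\pm1)$, because it is positive when the weights are positive.

Let $v_1$ be the block of $v$ corresponding to $u_1$. Since $\dim u_1^\perp\ge2$, for generic $v$ there are $e_+,e_-\in u_1^\perp$ such that $v_1\cdot e_+>0>v_1\cdot e_-$, and such that $u_i\cdot e_+$ and $u_i\cdot e_-$ have the same nonzero sign for every $i>1$. Take $x_0$ where the first pre-activation is zero. As $s\to+\infty$,

$$s^{-1}v\cdot A(x_0+se_\pm)\to(v_1\cdot e_\pm)\,\Phi_1(0,\pm1,\dots,\pm1),$$

with the same argument of $\Phi_1$ in both cases. So $v\cdot A$ takes both signs.

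Let $o$ be the direction of the output bias, so that $o\cdot A=1$. After a small change of $v$ along $o$, the function $v\cdot A$ has a zero at which its differential is nonzero and $A$ is an immersion. For nearby $v$, let $Z_v$ be the connected hypersurface of nearby zeros.

Suppose that $A(Z_v)$ fails to span $v^\perp$ for all these $v$. On an open set where its span has maximal dimension, there is an analytic map $u(v)\notin\mathbb Rv$ such that $u(v)\cdot A=0$ on $Z_v$.

For any analytic $u$ with this vanishing property, write $u\cdot A=\lambda(x,v)\,v\cdot A$. Differentiating with respect to $v$ in a direction $\xi$ gives

$$(\partial_\xi u)\cdot A=\lambda\,\xi\cdot A\quad\text{on }Z_v.$$

Multiplication by $\lambda$ thus preserves a finite-dimensional space of functions on $Z_v$ that contains $1$. So $\lambda$ satisfies a polynomial equation, and is constant on $Z_v$.

Subtract this constant multiple of $v$ from $u$. We obtain $u\cdot A=\mu(x,v)(v\cdot A)^p$, with $p\ge2$ and with $\mu$ not identically zero on the $Z_v$. The map $\partial_\xi\partial_o^{p-2}u$ again has the vanishing property, and its factor on $Z_v$ is $p!\,\mu\,\xi\cdot A$. This factor is constant on $Z_v$ for every $\xi$. Taking $\xi=o$ shows that $\mu$ is constant there. For a $v$ with $\mu\ne0$, it follows that $A$ is constant on $Z_v$. This contradicts the immersion property. ∎

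## 3 Examples

### 3.1 Gains that depend on the example

Consider back-propagation multiplied by a positive analytic factor:

$$H=\gamma(z,w)\,(f-y)\,A.$$

This rule is stable, and it satisfies (4) with $G=I$.

Suppose that it is a gradient rule on a ball of $W$. By (4), every $A(x,w)$ is an eigenvector of $G(w)$. The eigenvalue is continuous in $x$ and takes finitely many values, so $G=g(w)I$. The forms $g^{-1}\gamma\,(f-y)\,df$ must then be closed, where $d$ acts on $w$. Equivalently,

$$(d\log\gamma-d\log|g|)\wedge df=0\quad\text{for all }z.\tag{5}$$

Thus, apart from a factor common to all examples, $\gamma$ may locally depend on the weights only through the current output. Theorem 2 shows that every other choice has an attracting cycle on some training set.

Bottou (1991) treats two example-dependent factors in LVQ2 as a change in the schedule of the gains. Our theorems do not cover LVQ2, but they show that in networks such factors can decide convergence.

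### 3.2 Gradient clipping

Smooth per-example clipping at a level $\tau>0$ uses

$$\gamma=\big(1+(f-y)^2|A|^2/\tau^2\big)^{-1/2}.$$

Suppose that (5) holds. At a fitted example $d\gamma=0$, so $dg\wedge df=0$ for every $x$, and hence $dg=0$. Then (5) gives $d|A|^2\wedge df=0$.

The derivative of $f$ with respect to the output bias is $1$, while that of $|A|^2$ is $0$. Therefore $d|A|^2=0$ on the ball, and by analyticity everywhere. This is false, since $|A|^2$ equals $1$ at $w=0$ and exceeds $1$ for generic $w$.

By Theorem 2, **for every network considered here and every level $\tau$, smooth clipping has an attracting cycle on a training set with at most $n+3$ distinct examples.**

### 3.3 A model with one input

Some assumption on the model is necessary. For $x>0$, take

$$f=w_1+w_2x+w_3x^2,\qquad H=(f-y)\,(1,x,x^\pi)^T.$$

Every averaged system is affine, with matrix $\sum q_iK(x_i)A(x_i)^T$. By the Cauchy–Binet formula and the positivity of generalized Vandermonde determinants, this matrix is totally nonnegative. Its spectrum is therefore real and nonnegative (Gantmacher and Krein, 2002), so there are no cycles. With three distinct inputs the matrix is invertible, so *iii)* holds. Yet (4) fails, because $x^\pi$ is not a rational function.

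## 4 Cycles

### 4.1 Necessary conditions

#### 4.1.1 General case

**Theorem 1** *Consider a network as in section 2.1 and a rule satisfying i), ii) and iii). If no training set has a cycle, then $H$ is a gradient rule on every simply connected open subset of $W$.*

The hypothesis holds in particular if each training set has some function that strictly decreases along nonconstant trajectories. These functions may depend on the data in any way. The conclusion is that, locally, the equilibria for all training sets are the critical points of averages of a single loss.

Theorem 1 says nothing about the sign of $G$, and the cycles in its proof need not attract. Stability gives both properties.

#### 4.1.2 Stable case

**Theorem 2** *Consider a network as in section 2.1 and a stable rule satisfying i) and ii). Exactly one of the following assertions is true.*

*a) On every simply connected open subset of $W$, the rule has the form (3) with $G+G^T\succeq0$.*

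*b) Some training set with at most $n+3$ distinct examples has an attracting cycle $\Gamma$ contained in a ball of $W$.*

*In case b), an attracting cycle persists under small changes of the examples and frequencies. Moreover, for every $\delta>0$ there are a neighborhood $V$ of $\Gamma$ and a number $\bar\epsilon>0$ with the following property. If $w_1\in V$ and the deterministic gains $\epsilon_t>0$ satisfy*

$$\sum_t\epsilon_t=\infty,\qquad\sum_t\epsilon_t^2\le\bar\epsilon,$$

*then the set of limit points of algorithm (1) is $\Gamma$ with probability at least $1-\delta$.*

We prove the two theorems together. Frequent examples confine the weights to a surface, and rare examples move them along it.

### 4.2 Reduction to a surface

Call pins *admissible* at $w$ if $D_j(w;x_1,\dots,x_j)\ne0$ for $1\le j\le n-2$. Along $S$, the span $E$ of the vectors $K(x_i,\cdot)$ is then complementary to the tangent plane. For a mixture $F$, let $F_S$ be its projection onto the tangent planes of $S$ along $E$. Let $k(x)\in\Pi$ be the projection of $K(x,w)$. Column operations give

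$$D_{n-1}(w;x_1,\dots,x_{n-2},x)=D_{n-2}\ \langle a(x),k(x)\rangle.\tag{6}$$

Let $\mathcal N$ be the convex cone of Jacobians $DF_S(w)$, taken over the mixtures with $F_S(w)=0$. An example fitted by $w$ contributes $k(x)\otimes a(x)$ to $\mathcal N$.

**Lemma 4** *Suppose that the closure of $\mathcal N$ contains a segment on which the determinant is positive and the trace changes sign. Then some training set has a cycle.*

*Proof.* These conditions on the endpoints are open. We may therefore take mixtures $F^\mu=(1-\mu)F^0+\mu F^1$ with $F^\mu_S(w)=0$, whose Jacobians $N^\mu$ form such a segment.

Give the pins the frequencies $q_j=\delta^j$, a device of Fisher and Fuller (1958), and call their mixture $P$. The $j$-th elementary symmetric function of the eigenvalues of $M\operatorname{diag}(q)$ is $\delta^{j(j+1)/2}(D_j+O(\delta))$. So these eigenvalues are $\delta^j(D_j/D_{j-1}+o(1))$, where $D_0=1$. Fix $\delta$ small enough that they are off the imaginary axis.

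Use analytic coordinates $(r,s)$ centered at $w$, where $r$ is the vector of errors on the pins and $\ker ds=E$ along $S$. In these coordinates,

$$P=\big(\widehat M(s)r+O(|r|^2),\ O(|r|^2)\big),\qquad\widehat M(0)=M\operatorname{diag}(q).$$

In the equation $P+\eta F^\mu=0$, substitute $r=\eta\rho$ and divide by $\eta$. At $\eta=0$ there is a nondegenerate solution with $s=0$, because $\widehat M(0)$ and $N^\mu$ are invertible. We obtain equilibria at distance $O(\eta)$ from $w$, analytic in $(\mu,\eta)$. Their Jacobians are

$$\begin{pmatrix}\widehat M(0)+O(\eta)&O(\eta)\\O(\eta)&\eta N^\mu+O(\eta^2)\end{pmatrix}.$$

Each has an invariant plane on which it acts as $\eta N^\mu+O(\eta^2)$, analytically in $(\mu,\eta)$.

Fix a small $\eta>0$. As $\mu$ varies, a simple pair of nonreal eigenvalues crosses the imaginary axis with nonzero speed, and the other eigenvalues stay off that axis. By the theorem of Hopf (1942), such a crossing in an analytic family implies that some member of the family has a nonconstant periodic orbit. ∎

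### 4.3 The gain matrix

**Lemma 5** *Suppose that the rule has no cycles, or that it is stable. Then (4) holds at every $w\in W$, for an invertible $G(w)$ that is unique up to a scalar.*

*Proof.* Fix $w\in W$.

*Step 1: for admissible pins, every regular zero $x_0$ of $a$ is a zero of $k$.*

Suppose that $k_0=k(x_0)\ne0$. Near $x_0$, the covector $a(x)$ takes every sufficiently small value, while $k(x)$ stays close to $k_0$. So (6) takes both signs, which is impossible for a stable rule.

In general, the closure of $\mathcal N$ contains $k_0\otimes\xi$ for every $\xi\in\Pi^*$. Since $A$ and $K$ span, there is an input whose values $a'$, $k'$ satisfy $\langle a',k_0\rangle\ne0$ and $k'\wedge k_0\ne0$. The closure of $\mathcal N$ contains $N=k'\otimes a'+k_0\otimes\xi$, and

$$\operatorname{tr}N=\langle a',k'\rangle+\langle\xi,k_0\rangle,\qquad\det N=(k'\wedge k_0)(a'\wedge\xi).$$

Choose $\xi$ with $\det N>0$. Moving $\xi$ in the direction $a'$ keeps the determinant fixed and gives the trace any value. Lemma 4 then yields a cycle.

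*Step 2: comparison of coordinates.*

Choose generic inputs $x^1,\dots,x^n$. In particular, every $D_j$ is nonzero on every subset of size $j$. Write

$$A(x)=\sum_i\alpha_i(x)A(x^i),\qquad K(x)=\sum_i\kappa_i(x)K(x^i).$$

By Lemma 1, the vectors $A,\partial_1A,\partial_2A,\partial_3A$ at a generic input can be completed to a basis by $n-4$ gradients. For a generic choice of the $x^i$, any four of the $\alpha_i$ therefore define a map into projective 3-space that is a submersion at generic $x$. We work on a ball of such inputs, on which no $\alpha_i$ or $\kappa_i$ vanishes. In this proof, $d$ acts on $x$.

Fix distinct indices $i,j,l$. Take as pins a generic input $x$ and the $n-3$ inputs $x^p$ with $p\notin\{i,j,l\}$. These pins are admissible. Near $x$, the zeros of $a$ are regular and form the fiber of $[\alpha_i:\alpha_j:\alpha_l]$ through $x$. By Step 1, $[\kappa_i:\kappa_j:\kappa_l]$ is constant on this fiber. Hence

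$$d(\kappa_j/\kappa_i)\in\operatorname{span}\{d(\alpha_j/\alpha_i),\,d(\alpha_l/\alpha_i)\}.$$

Intersecting these spans for two values of $l$ shows that $d(\kappa_j/\kappa_i)$ is a multiple of $d(\alpha_j/\alpha_i)$, for all $i\ne j$.

Put $s_j=\alpha_j/\alpha_1$ and $t_j=\kappa_j/\kappa_1$ for $j\ge2$, and write $d\log|t_j|=\lambda_j\,d\log|s_j|$. The relation for the pair $(j,l)$ forces $\lambda_j=\lambda_l$. Call this common function $\lambda$. Applying $d$ gives $d\lambda\wedge ds_j=0$ for every $j$, so $\lambda$ is constant.

By analytic continuation, $s_j\,dt_j=\lambda\,t_j\,ds_j$ holds near $x^1$ as well. There $s_j$ and $t_j$ both vanish. Their differentials at $x^1$ are nonzero for a generic choice of the $x^i$: for $t_j$, complete $K(x^1)$ and a derivative independent of it to a basis with $n-2$ values of $K$, and likewise for $s_j$. Comparing orders of vanishing along a generic line through $x^1$ gives $\lambda=1$.

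Thus each $t_j/s_j$ is a nonzero constant on the ball. By analyticity, $K(x)$ is parallel to $GA(x)$ for all $x$, where $G$ is an invertible matrix. Since $A$ never vanishes, this is (4).

Finally, if (4) holds, then $G$ is proportional to the map

$$A(x^j)\mapsto\frac{\kappa_j(x)}{\alpha_j(x)}K(x^j),\tag{7}$$

for any fixed $x$ at which all these coordinates are nonzero. This proves uniqueness. ∎

Formula (7) shows that $G$ can be chosen locally analytic in $w$. Normalizing by $|\det G|=1$, it can be chosen analytic on every simply connected open subset of $W$. With its inputs fixed, (7) also gives a representative of $G$ that is meromorphic on all of $\mathbb R^n$.

The factor $c$ is analytic, because it is the output-bias component of $G^{-1}K$. For a stable rule, $D_1>0$ shows that $c$ never vanishes, and we choose the sign of $G$ so that $c>0$.

Define differential forms on weight space by

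$$\omega_z=G^{-1}H(z,\cdot)\cdot dw,\qquad\omega_F=G^{-1}F\cdot dw.$$

By (4),

$$\omega_z=(f-y)\,c\,df+(f-y)^2\rho_z\tag{8}$$

for a form $\rho_z$ that is analytic in $(z,w)$. Taking small errors of both signs shows that, at each $w\in W$, every covector is the value of some $\omega_F$. It remains to find an integrating factor common to all the $\omega_z$.

### 4.4 Circulation

Call a cap *good* if

- $w\in W$ and its pins are admissible;
- the function (6) is not identically zero;
- $c(x_*,w)\ne0$.

We claim that the pairs $(w,\Pi)$ of good caps contain a nonempty open set.

Start from Lemma 2, and perturb the weights and pins to meet the first two conditions. We can also arrange that every pin is a regular zero of $a$. This condition is generic, because $A(x_i),\partial_1A(x_i),\partial_2A(x_i)$ can be completed to a basis by $n-3$ other gradients. By the implicit function theorem, every nearby pair $(w,\Pi)$ is then realized by nearby pins.

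Any input close to $x_*$ is a zero of $a$ for some nearby plane. Since $c(\cdot,w)\not\equiv0$, we can therefore arrange that $c(x_*,w)\ne0$. All these properties persist under small changes of $(w,\Pi)$, which proves the claim.

**Lemma 6** *Assume the conclusion of Lemma 5. Suppose that, at a good cap, some mixture $F$ satisfies*

$$\omega_F|_\Pi=0,\qquad d\omega_F|_\Pi\ne0.\tag{9}$$

*Then some training set has a cycle. If the rule is stable, assertion b) of Theorem 2 holds, and its cycle persists under small changes of the data.*

*Proof.* For a mixture with $\omega_F|_\Pi=0$, let $B_F:\Pi\to\Pi^*$ be the derivative at $w$ of the restriction of $\omega_F$ to $S$. Its antisymmetric part is nonzero exactly when $d\omega_F|_\Pi\ne0$.

By (8), an example fitted by $w$ gives $B=c(x)\,a(x)\otimes a(x)$. Since $x_*$ is a regular zero, such examples yield a positive multiple of $c(x_*)\,\xi\otimes\xi$ for every $\xi\in\Pi^*$.

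*General case.* Give $x_*$ a label for which the error at $w$ is a small number $\delta$. By (8), the restriction of $\omega_z/|\delta|$ to $S$ has value $O(\delta)$ at $w$, and derivative $\operatorname{sign}(\delta)\,c(x_*)Q+O(\delta)$. We can cancel the value by adding a fixed finite family of mixtures with nonnegative coefficients of size $O(\delta)$.

The closure of the cone of maps $B_F$ therefore contains $Q$, $-Q$, and all the $c(x_*)\,\xi\otimes\xi$. Since $Q$ is definite, it contains every symmetric map. By (9), it contains a closed half-space bounded by the symmetric maps.

Along $S$, the matrix $G$ sends the span of the gradients of the pins onto $E$. It thus induces isomorphisms $G_S$ from the cotangent planes to the tangent planes, with $F_S=G_S(\omega_F|_S)$. In particular, $DF_S(w)=G_SB_F$. So the closure of $\mathcal N$ contains a half-space $\{\ell\ge0\}$, whose boundary is the image of the symmetric maps under $G_S$.

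The linear functional $\ell$ is not a multiple of the trace. Otherwise $\langle\xi,G_S\xi\rangle$ would vanish for all $\xi$. Since $k=c\,G_Sa$, the function (6) would then vanish identically.

The traceless matrices of positive determinant form a nonempty open subset of the traceless matrices, invariant under $N\mapsto-N$. One of them therefore satisfies $\ell(N)>0$. Lemma 4 applies to a short segment $N+\mu I$ around it.

*Stable case.* The pair $(\omega_F|_\Pi,d\omega_F|_\Pi)$ lies in a space of dimension three. By Carathéodory's theorem for convex cones, three examples suffice in (9).

By the Morse lemma, there are coordinates $s$ on $S$ in which $f(x_*,\cdot)=f(x_*,w)\pm|s|^2$. Recall that $c>0$. By adding one fitted example to $F$, we can raise the smaller eigenvalue of the symmetric part of $B_F$ until it equals the larger one. Then

$$B_F=\begin{pmatrix}\lambda&-\sigma\\\sigma&\lambda\end{pmatrix},\qquad\sigma\ne0.$$

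Let $\Gamma_0$ be the circle $|s|=\rho$, and let $T$ be its tangent vector in the angular parametrization. For small $\rho$,

$$\omega_F(T)=\sigma\rho^2+O(\rho^3)\ne0\quad\text{everywhere on }\Gamma_0.\tag{10}$$

Give $x_*$ the label $f(x_*,w)\pm\rho^2$. This example and the pins form $n-1$ examples $z_i$, which are fitted along $\Gamma_0$ with independent gradients. Let $P=\sum_iH(z_i,\cdot)$. By stability, $\Gamma_0$ is a circle of equilibria of $-P$ whose $n-1$ transverse eigenvalues have negative real part. Under every $C^1$-small perturbation, such a circle persists as a nearby asymptotically stable invariant circle (Fenichel, 1971). Let $\Gamma$ be this circle for $-(P+\eta F)$, with $\eta>0$ small.

We show that $\Gamma$ contains no equilibrium. Near $\Gamma_0$, the $n-1$ vectors $\widetilde K(z_i,\cdot)$ are independent. Let $\zeta$ be a unit normal to their span. Then $\zeta\cdot P=0$ identically.

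On $\Gamma_0$, equation (4) gives $T\cdot G^{-1}K(x_i)=0$, so $\zeta$ is parallel to $G^{-T}T$. By (10), $\zeta\cdot F\ne0$ on $\Gamma_0$, and hence on a neighborhood of $\Gamma_0$ that does not depend on $\eta$. On this neighborhood,

$$\zeta\cdot(P+\eta F)=\eta\,\zeta\cdot F\ne0.$$

Thus $\Gamma$ is an attracting cycle. It uses at most $(n-1)+3+1$ examples, and it lies in a small ball around $w$. Fenichel's theorem and the absence of equilibria both survive small changes of the examples and frequencies. ∎

### 4.5 The loss function

Assume now either that there are no cycles, or that the rule is stable and *b)* fails. By Lemmas 5 and 6, no mixture satisfies (9) at a good cap.

*From mixtures to signed combinations.* At a good cap, consider the convex cone of pairs $(\omega_F|_\Pi,d\omega_F|_\Pi)$. It projects onto $\Pi^*$. If it contains $(\xi,\sigma)$, it therefore contains some $(-\xi,\sigma')$. Adding the two pairs shows that $\sigma'=-\sigma$. So the cone is a linear subspace. For every real linear combination $\omega$ of the $\omega_z$, we conclude that

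$$\omega|_\Pi=0\quad\Longrightarrow\quad d\omega|_\Pi=0.\tag{11}$$

*The Frobenius condition.* By section 4.4, for each $w$ in a nonempty open set, (11) holds for an open set $\mathcal U$ of planes. Suppose that $\omega(w)$ is nonzero and vanishes on a plane of $\mathcal U$. Then $d\omega$ vanishes on an open set of planes inside $\ker\omega(w)$, and hence on that whole hyperplane. This means that $\omega\wedge d\omega=0$ at $w$.

Fix examples $z,z'$, and $n$ further examples whose forms are a basis at $w$. Among the combinations of these $n+2$ forms, those just considered have a nonempty open set of coefficients. The expression $\omega\wedge d\omega$ is quadratic in the coefficients, so it vanishes for all of them. Polarization gives

$$\omega_z\wedge d\omega_{z'}+\omega_{z'}\wedge d\omega_z=0.\tag{12}$$

The validity of (12) is unchanged when $G$ is multiplied by a nonzero scalar function of $w$. For the representative (7), it is a meromorphic identity on $\mathbb R^n$ that holds on an open set. It therefore holds on a dense set and, by continuity, throughout $W$.

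*The integrating factor.* Let $\Omega\subset W$ be open and simply connected. Near any point of $\Omega$, choose examples whose forms $\omega_1,\dots,\omega_n$ are a basis. By (12), we can write $d\omega_i=\beta_i\wedge\omega_i$, and

$$(\beta_i-\beta_j)\wedge\omega_i\wedge\omega_j=0.$$

The coefficient of $\omega_l$ in $\beta_i$ is thus the same for all $i\ne l$. These common coefficients define a form $\beta$ with $d\omega_i=\beta\wedge\omega_i$ for every $i$.

For any example $z$, equation (12) now reads $\omega_i\wedge(d\omega_z-\beta\wedge\omega_z)=0$ for every $i$. Since $n\ge3$,

$$d\omega_z=\beta\wedge\omega_z\quad\text{for all }z.$$

This property determines $\beta$, which is therefore defined on all of $\Omega$. Applying $d$ gives $d\beta\wedge\omega_z=0$ for all $z$, so $d\beta=0$.

Write $\beta=d\log g$ with $g>0$. Every form $\omega_z/g$ is then closed. Integrating it from a fixed point of $\Omega$ defines an analytic function $J(z,w)$, and

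$$H(z,w)=g(w)G(w)\nabla_wJ(z,w).$$

This proves Theorem 1. ∎

### 4.6 Descent and oscillation

We finish the proof of Theorem 2.

*The sign of $G$.* Since $c>0$ and $D_n>0$ on inputs with independent gradients, $\det G>0$. Take $n-1$ independent gradients $A_i=A(x_i,w)$ with unit normal $v$. The cofactor formula gives

$$0<D_{n-1}=\Big(\prod_ic(x_i)\Big)\,|A_1\wedge\dots\wedge A_{n-1}|^2\,(\det G)\ v^TG^{-1}v.$$

By Lemma 3, for generic $w$ we have $v^TG^{-1}v\ge0$ for all $v$. Equivalently, $G+G^T\succeq0$. This extends to $W$ by continuity, and it is preserved by the positive factor $g$. So *a)* holds whenever *b)* fails. By section 2.2, the two assertions cannot both hold.

*The stochastic algorithm.* On the basin of the attracting cycle $\Gamma$, there is a smooth proper function $\Lambda\ge0$ that vanishes exactly on $\Gamma$ and decreases along (2) (Wilson, 1969). If $\bar\epsilon$ is small, a step starting in $\{\Lambda\le1\}$ stays in the compact set $\{\Lambda\le2\}$. Taylor's formula then gives a constant $L$ such that

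$$\Lambda(w_t)+L\sum_{s\ge t}\epsilon_s^2$$

is a nonnegative supermartingale until the first exit from $\{\Lambda\le1\}$. The probability of an exit is at most $\Lambda(w_1)+L\bar\epsilon$. This is less than $\delta$ for suitable $V$ and $\bar\epsilon$.

Cutting off $H$ outside $\{\Lambda\le2\}$ does not affect runs that never exit. For a bounded Lipschitz mean field, bounded martingale noise and Robbins–Monro gains, the limit set of a bounded run is almost surely a nonempty compact invariant set of the averaged flow (Benaïm, 1999, Proposition 4.2 and Theorem 5.7). The only such set in the basin of $\Gamma$ is $\Gamma$ itself. ∎

## 5 Conclusion

For analytic error-driven rules in the networks considered here, a loss function is necessary as well as useful. A rule that learns one training set and cycles on none is locally the gradient of a loss, multiplied by a matrix that does not depend on the data. A stable rule either descends the average of such a loss locally, or has a training set on which it can oscillate forever.

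These are worst-case statements, and they do not say how often cycles occur in practice. The representation (3) is proved on simply connected sets of regular weights, and we do not claim that the pieces glue together globally. Rules with memory, networks with several outputs, and nonsmooth rules such as the Perceptron and LVQ2 are not covered.

## References

Bárta, T., Chill, R., and Fašangová, E. (2012). Every ordinary differential equation with a strict Lyapunov function is a gradient system. *Monatshefte für Mathematik*, 166:57–72.

Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*, pages 1–68. Springer.

Bottou, L. (1991). Stochastic gradient learning in neural networks. In *Proceedings of Neuro-Nîmes 91*.

Carathéodory, C. (1909). Untersuchungen über die Grundlagen der Thermodynamik. *Mathematische Annalen*, 67:355–386.

Fefferman, C. (1994). Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, 10:507–555.

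Fenichel, N. (1971). Persistence and smoothness of invariant manifolds for flows. *Indiana University Mathematics Journal*, 21:193–226.

Fisher, M. E. and Fuller, A. T. (1958). On the stabilization of matrices and the convergence of linear iterative processes. *Proceedings of the Cambridge Philosophical Society*, 54:417–425.

Gantmacher, F. R. and Krein, M. G. (2002). *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems.* AMS Chelsea.

Harris, J. (1992). *Algebraic Geometry: A First Course.* Springer.

Hopf, E. (1942). Abzweigung einer periodischen Lösung von einer stationären Lösung eines Differentialsystems. *Ber. Math.-Phys. Kl. Sächs. Akad. Wiss. Leipzig*, 94:1–22.

Hurwicz, L. and Richter, M. K. (1979). Ville axioms and consumer theory. *Econometrica*, 47:603–619.

McLachlan, R. I., Quispel, G. R. W., and Robidoux, N. (1999). Geometric integration using discrete gradients. *Philosophical Transactions of the Royal Society A*, 357:1021–1045.

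Sethares, W. A. (1992). Adaptive algorithms with nonlinear data and error functions. *IEEE Transactions on Signal Processing*, 40:2199–2206.

Shoji, L., Suzuki, K., and Kozachkov, L. (2024). Is all learning (natural) gradient descent? arXiv:2409.16422.

Song, S., Steinke, T., Thakkar, O., and Thakurta, A. (2021). Evading curse of dimensionality in unconstrained private GLMs via private gradient descent. arXiv:2006.06783.

Vlačić, V. and Bölcskei, H. (2019). Neural network identifiability for a family of sigmoidal nonlinearities. arXiv:1906.06994.

Wilson, F. W. (1969). Smoothing derivatives of functions and applications. *Transactions of the American Mathematical Society*, 139:413–428.
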